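\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{algorithm, algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bX}{\bm{X}}
\newcommand{\nm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Minimax Online Multi-Kernel Learning on Any Graph with One Bit per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
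\maketitle

\begin{abstract}
When online learners cooperate over a graph through quantized messages, the known regret bounds multiply $\sqrt{T}$ by inverse powers of the spectral gap and of the compression parameter.
This letter removes both factors for smooth convex losses and data fixed in advance.
The relevant quantity is $S_i=1+\sum_{j\neq i}\sqrt{\dist(i,j)}$.
With $P$ kernels, models of norm at most $R$, and gradients bounded by $L$, Node $i$ attains regret $RLS_i\sqrt{2T\ln(2P)}+O(1)$ on the data of the whole network.
This holds for any contractive quantizer, and even with one bit per node per round.
With one kernel the bound becomes $RLS_i\sqrt{T}+O(1)$.
Lower bounds for unlimited communication show that, on every graph, the first rate is optimal up to a universal factor, and the second is optimal up to the additive constant for general features of dimension above the diameter.
A further algorithm improves the best known bound for non-smooth losses.
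\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensors} that learn from their own measurements see only part of the data that their network collects.
The rest reaches them late, because it crosses several links, and imprecisely, because each link carries few bits.
A designer needs to know how much each of these limitations costs.

Online Multi-Kernel Learning (OMKL) with random features \cite{Shen2019} was made distributed and quantized on complete graphs in \cite{OMKL}.
Ortega and Jafarkhani \cite{OJ} extended it to all connected graphs through the hidden-state gossip of \cite{Koloskova2019}.
For $J$ nodes, $P$ kernels, spectral gap $\rho$, and compression parameter $\delta$, their tuned regret bound is $O(J\rho^{-1}\delta^{-1/2}\sqrt{T\ln(2P)})$.

Later progress came from decentralized online convex optimization, which covers the single-kernel case and scores each node on the data of all nodes.
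Without quantization, \cite{Wan2024} obtains $O(J\rho^{-1/4}\sqrt{T\ln J})$.
With quantization, \cite{Yang2026a,Zhou2026} obtain $O(J\rho^{-1}\delta^{-1/2}\sqrt{T\ln J})$, and the best bound known to us is that of Yang \emph{et al.} \cite{Yang2026b},
\begin{equation}\label{eq:sota}
O\Big(J\rho^{-1/4}\delta^{-1/2}\sqrt{T\ln J\,\ln(2/\rho)}\Big).
\end{equation}
It is regarded as nearly optimal in view of a lower bound of order $J\rho^{-1/4}\delta^{-1/2}\sqrt T$ given in \cite{Yang2026a}.
Bounds in terms of delays or diameters, without sharp constants, appear in \cite{Hsieh2022,Hoeven2022}.

This letter shows that, in the setting of \cite{OJ} (smooth losses and data fixed in advance), quantization need not affect the $\sqrt T$ term at all (Theorem~\ref{thm:main}).
Such behavior is familiar in smooth stochastic optimization \cite{Stich2020}, but here the data are arbitrary.
We also determine what the graph costs, with the exact constant for one kernel (Theorem~\ref{thm:lower}).
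The additive constant in Theorem~\ref{thm:main} is large, so that result concerns long horizons.
We complement it with a bound that has no additive constant and improves \eqref{eq:sota} without smoothness (Theorem~\ref{thm:tree}).
Unlike gossip methods, our algorithms use shortest paths of the graph, which are computed once beforehand.

Several ingredients come from earlier work.
Averaging gradient steps taken from stale iterates is used offline in \cite{DAve}, and for equal delays our update reduces to the interleaving of \cite{WO2002}.
Using one message both as an unbiased correction and to move a hidden state is due to \cite{DIANA}.
We remove a quantizer's bias by the random truncation of \cite{RheeGlynn}, which was applied to compression in \cite{MLMC}.
The hyperbolic cosine potential follows \cite{Pinelis}, and our sharp lower bound builds on the orthogonal adversary of \cite{Abernethy2008}.
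Theorem~\ref{thm:tree} pipelines the repeated compression of \cite{Huang2022} along a spanning tree \cite{Scaman2017}, with blocked dual updates as in \cite{Wan2024,Zhou2026}.

\section{Problem formulation}

The network is a connected undirected graph with $J\ge2$ nodes and diameter $\Delta<J$.
In round $t$, Node $j$ fixes a model, receives a datum $(\bm x_t^j,y_t^j)\in\R^d\times\R$, and broadcasts one message to its neighbors.
That datum can first influence the model of Node $i$ in round $t+\tau_{ij}$, and we define
\begin{equation}
\tau_{ij}=\max\{1,\dist(i,j)\},\qquad S_i=\sum_{j=1}^J\sqrt{\tau_{ij}}.
\end{equation}

As in \cite{Shen2019,OJ}, Kernel $p$ is represented by its unit-norm Random Feature (RF) map
\begin{equation}\label{eq:rf}
z_p(\bm x)=D^{-1/2}\big(\sin(\bm v_{p,k}^\top\bm x),\cos(\bm v_{p,k}^\top\bm x)\big)_{k=1}^D,
\end{equation}
whose frequencies are drawn once and then fixed.
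A model is a vector $\bth=(\bth_1,\dots,\bth_P)\in\R^n$, with $n=2DP$, in which the kernel weights are absorbed into the blocks.
For a cost $\mathcal C$ and a regularizer $\lambda\Omega$, its loss is
\begin{equation}
\calL_t^j(\bth)=\mathcal C\Big(\sum_{p=1}^P\bth_p^\top z_p(\bm x_t^j),\,y_t^j\Big)+\lambda\Omega(\nm{\bth}^2).
\end{equation}
Besides the Euclidean norm $\nm{\cdot}$, we use the mutually dual block norms $\nm{\bth}_1=\sum_p\nm{\bth_p}$ and $\nm{\bg}_\infty=\max_p\nm{\bg_p}$.
Note that $\nm{\cdot}_\infty\le\nm{\cdot}\le\nm{\cdot}_1$.
For a random vector, $\rms(\bX)=(\E\nm{\bX}^2)^{1/2}$.

The comparator set $\calU=\{\bu:\nm{\bu}_1\le R\}$ consists of the convex combinations of single-kernel models of norm at most $R$.
The regret of Node $i$ is
\begin{equation}\label{eq:regret}
\Reg_i=\sum_{t=1}^T\sum_{j=1}^J\E\,\calL_t^j(\bth_t^i)-\min_{\bu\in\calU}\sum_{t=1}^T\sum_{j=1}^J\calL_t^j(\bu).
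\end{equation}
The theorem of \cite{OJ} bounds the \emph{local regret}, which has $\bth_t^j$ in place of $\bth_t^i$, against single-kernel comparators.
Local regret does not reward communication \cite{Patel2023}.
Indeed, applying Lemmas~\ref{lem:potential} and~\ref{lem:linear} below to each node in isolation bounds it by $JRL\sqrt{2T\ln(2P)}$, with no $\rho$ or $\delta$.
We therefore study the more demanding criterion \eqref{eq:regret}, as do \cite{Wan2024,Yang2026a,Zhou2026,Yang2026b}.

We consider two kinds of message.
The first is a single bit.
The second is a single output of a random, possibly biased, quantizer $Q:\R^n\to\R^n$ with
\begin{equation}\label{eq:Q}
\E\nm{Q(\bm w)-\bm w}^2\le(1-\delta)\nm{\bm w}^2\quad\forall\bm w\in\R^n,
\end{equation}
where $\delta\in(0,1]$ and each call uses fresh randomness.
Quantizing the $P$ blocks separately, as in \cite{OJ}, is a special case.
The nodes share a random seed, which they also need in order to agree on \eqref{eq:rf}.

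\section{Algorithm and Regret Analysis}

Each node keeps a state $\ba\in\R^n$ and uses the model $\nabla\Phi(\ba)$.
We call a convex $C^3$ function $\Phi$ an \emph{$(A,H)$-potential} if
\begin{gather}
\Phi(\bm 0)=0,\qquad\Phi(\ba)\ge\ba^\top\bu-A\quad\forall\bu\in\calU,\label{eq:P1}\\
|\nabla^2\Phi(\ba)[\bm w,\bm w']|\le1,\quad|\nabla^3\Phi(\ba)[\bm w,\bm w',\bm w'']|\le H,\label{eq:P2}
\end{gather}
for all $\ba$ and all directions in the unit ball of $\nm{\cdot}_\infty$.
In particular,
\begin{equation}\label{eq:lip}
\nm{\nabla\Phi(\ba)-\nabla\Phi(\ba')}_1\le\nm{\ba-\ba'}_\infty.
\end{equation}
For $P=1$, the function $\nm{\ba}^2/2$ is an $(R^2/2,0)$-potential.
For general $P$ we use
\begin{equation}\label{eq:logcosh}
\Phi(\ba)=R^2\ln\Big(\frac1P\sum_{p=1}^P\cosh\frac{\nm{\ba_p}}R\Big).
\end{equation}
Its gradient gives Kernel $p$ a weight proportional to $\cosh(\nm{\ba_p}/R)$ and the model $R\tanh(\nm{\ba_p}/R)\,\ba_p/\nm{\ba_p}$, so it lies in $\calU$.

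Algorithm~\ref{alg:main} works as follows.
Node $j$ accumulates its gradients $\bg_t^j$ in a running sum $\bG_t^j$.
A relay scheme gives Node $i$ an estimate $\hat\bG_s^{ij}$ of $\bG_s^j$ by the start of round $s+\tau_{ij}$, with $\hat\bG_s^{ii}=\bG_s^i$.
Node $i$ uses the weights
\begin{equation}
\mu_{ij}=\frac1{S_i\sqrt{\tau_{ij}}},\qquad m_r^i=\sum_{j:\,\tau_{ij}>r}\mu_{ij},
\end{equation}
which satisfy $\sum_{r\ge0}m_r^i=\sum_j\mu_{ij}\tau_{ij}=1$, and obtains its state from
\begin{equation}\label{eq:filter}
\sum_{r=0}^{\Delta-1}m_r^i\,\ba_{t-r}^i=-\eta\sum_{j=1}^J\hat\bG_{t-\tau_{ij}}^{ij}.
\end{equation}

\begin{algorithm}[htbp]
\caption{Relayed and Quantized OMKL at Node $i$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\ba_t^i=\bG_t^i=\hat\bG_t^{ij}=\bm 0$ for all $t\le0$ and all $j$.
\FOR{$t=1,\ldots,T$}
\STATE Solve \eqref{eq:filter} for $\ba_t^i$ and predict with $\bth_t^i=\nabla\Phi(\ba_t^i)$.
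\STATE Set $\bg_t^i=\nabla\calL_t^i(\bth_t^i)$ and $\bG_t^i=\bG_{t-1}^i+\bg_t^i$.
\STATE Run one relay round to get $\hat\bG^{ij}_{t+1-\tau_{ij}}$ for all $j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{One-bit relay.}
Independently in each round, the seed \emph{names} each pair $(j,c)$ of a node and a coordinate with probability $\alpha=1/(4\Delta Jn)$.
With the remaining probability $1-1/(4\Delta)$ the round is \emph{idle}.
For every pair, all nodes store the same interval $[h_t-b_t,h_t+b_t]$, which contains the coordinate $G^j_{t,c}$ and starts as $[-L,L]$ at $t=1$.

If round $s$ names $(j,c)$, the seed also draws $U$ uniformly from $[-1,1]$.
Node $j$ broadcasts $\epsilon=1$ if $G^j_{s,c}\ge h_s+b_sU$, and $\epsilon=-1$ otherwise.
In the idle rounds that follow, each node that has this bit repeats it; all other transmissions are ignored.
Let $I$ be the indicator that round $s$ names $(j,c)$ and the next $\tau_{ij}-1$ rounds are idle.
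If $I=1$, the bit reaches Node $i\ne j$ in time, so that node can always set
\begin{equation}\label{eq:bit}
\hat G^{ij}_{s,c}=h_s+\frac{b_s\,\epsilon\,I}{\alpha\,(1-1/(4\Delta))^{\tau_{ij}-1}}.
\end{equation}
If round $s$ names $(j,c)$ and the next $\Delta-1$ rounds are idle, every node gets the bit.
The interval for round $s+\Delta$ is then the part of the round-$s$ interval that the bit indicates, widened by $\Delta L$ at both ends.
In all other cases, intervals widen by $L$ at both ends per round.

\emph{Quantizer relay.}
We first remove the bias of $Q$.
Let $\nu=1-\delta/2$ and $\alpha_k=(1-\nu)\nu^k$ for $k\ge0$.
Given $\bm w_0=\bm w$, define
\begin{equation}
\bm q_k=Q(\bm w_k/\alpha_k),\qquad\bm w_{k+1}=\bm w_k-\alpha_k\bm q_k,
\end{equation}
and set $\tilde Q(\bm w)=\bm q_N$ for an independent index with $\Pr(N=k)=\alpha_k$.
The calls before the $N$th are local, so only one output of $Q$ is transmitted.
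Put $\omega=16/\delta^2$.

Each node $l$ keeps, for each source $j$, a hidden state $\bh_t$ that starts at zero and is known to its neighbors.
With $\ell=\dist(l,j)$, its newest value for that source in round $t$ is $\bX_t=\hat\bG^{lj}_{t-\ell}$.
The seed picks a uniform source $j_t$.
If $j_t=j$, Node $l$ broadcasts $\bm q=\tilde Q(\bX_t-\bh_t)$; otherwise we put $\bm q=\bm 0$ for this source.
Each node $i\neq j$ has a fixed neighbor $l$ that is one hop closer to $j$, and the updates are
\begin{equation}\label{eq:hop}
\hat\bG^{ij}_{t-\ell}=\bh_t+J\bm q,\qquad\bh_{t+1}=\bh_t+\bm q/\omega.
\end{equation}

For the analysis we impose the hypotheses of \cite{OJ} on the stacked loss.
The first two are needed only on a convex set that contains $\calU$ and the range of $\nabla\Phi$.

\begin{assumption}\label{as:convex}
Each $\calL_t^j$ is convex, and its (sub)gradients satisfy $\nm{\nabla\calL_t^j(\bth)}_\infty\le L$.
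\end{assumption}

\begin{assumption}\label{as:smooth}
Each $\calL_t^j$ is $K$-smooth, that is, $\nm{\nabla\calL_t^j(\bth)-\nabla\calL_t^j(\bth')}\le K\nm{\bth-\bth'}$.
\end{assumption}

\begin{assumption}\label{as:fixed}
The data are arbitrary, but are fixed independently of the randomness used for communication.
\end{assumption}

For example, the regularized logistic loss of \cite{OJ} satisfies Assumptions~\ref{as:convex} and~\ref{as:smooth} on $\calU$ with $L=1+2\lambda R$ and $K=P/4+2\lambda$.

\begin{thm}\label{thm:main}
Let $\sigma=200(\Delta J)^{3/2}n^2$ for the one-bit relay and $\sigma=\sqrt P\,(320J^{3/2}\delta^{-3})^\Delta$ for the quantizer relay, and let $\Gamma=\Delta^2J^5(\sigma+2J)^2$.
Under Assumptions~\ref{as:convex}--\ref{as:fixed}, Algorithm~\ref{alg:main} with an $(A,H)$-potential satisfies, for all $i$ and $\eta>0$,
\begin{equation}\label{eq:main}
\Reg_i\le\frac A\eta+\frac{\eta TL^2S_i^2}2+\eta^2TL^2(K+HL)\Gamma.
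\end{equation}
For $\eta=\sqrt{2A/T}/(LS_i)$, the last term equals $C=2A(K+HL)\Gamma/S_i^2$, which does not depend on $T$.
The potential \eqref{eq:logcosh} then gives
\begin{equation}\label{eq:multi}
\Reg_i\le RLS_i\sqrt{2T\ln(2P)}+C,
\end{equation}
and, for $P=1$, the quadratic potential gives
\begin{equation}\label{eq:single}
\Reg_i\le RLS_i\sqrt T+C.
\end{equation}
With $S=\max_iS_i$ in place of $S_i$ throughout, these bounds hold for all nodes at once.
\end{thm}

The proof rests on four lemmas.
Lemma~\ref{lem:potential} verifies the potential, and Lemma~\ref{lem:relay} shows that the relays are unbiased with bounded variance.
Lemma~\ref{lem:linear} bounds the regret when the estimates are exact, and Lemma~\ref{lem:stable} shows that \eqref{eq:filter} forgets old errors.

\begin{lemma}\label{lem:potential}
The function \eqref{eq:logcosh} is an $(R^2\ln(2P),6/R)$-potential.
\end{lemma}
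\begin{proof}
By scaling, take $R=1$.
The function is a log-sum-exp of the convex functions $\ln\cosh\nm{\ba_p}$, hence convex.
Since $\cosh x\ge e^x/2$, we have $\Phi(\ba)\ge\nm{\ba}_\infty-\ln(2P)$, which gives \eqref{eq:P1}.
By the product rule, an $\ell$th derivative of $(\bm w^\top\bm w)^k$ in unit directions is bounded in absolute value by the $\ell$th derivative of $x^{2k}$ at $x=\nm{\bm w}$.
Summing the power series, every such derivative of $\cosh\nm{\bm w}$ is bounded by $\cosh\nm{\bm w}$.
Hence every derivative of $Z=\sum_p\cosh\nm{\ba_p}$ in the directions of \eqref{eq:P2} is bounded by $Z$.
Along one direction, $0\le(\ln Z)''\le Z''/Z\le1$, and Cauchy--Schwarz extends this to two directions.
The third derivative of $\ln Z$ has one term $Z'''/Z$, three terms $-Z''Z'/Z^2$, and one term $2Z'Z'Z'/Z^3$, so it is bounded by $6$.
\end{proof}

Let $\calF_t$ be generated by the randomness of rounds $1,\dots,t$.
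Then $\bth_t^j$, $\bG_t^j$, and the hidden states and intervals for round $t$ are $\calF_{t-1}$-measurable.

\begin{lemma}\label{lem:relay}
For both relays, $\bm\xi_s^{ij}=\hat\bG_s^{ij}-\bG_s^j$ satisfies $\E[\bm\xi_s^{ij}\mid\calF_{s-1}]=\bm 0$ and $\rms(\bm\xi_s^{ij})\le\sigma L$.
\end{lemma}
\begin{proof}
\emph{One-bit relay.}
Averaging over $U$ turns $b_s\epsilon$ into $G^j_{s,c}-h_s$.
The denominator in \eqref{eq:bit} equals $\Pr(I=1\mid\calF_{s-1})$ and is at least $3\alpha/4$.
Thus \eqref{eq:bit} is conditionally unbiased, with mean squared error at most $4\,\E b_s^2/(3\alpha)$.

It remains to bound $b_s$.
We always have $b_{t+1}\le b_t+L$.
Consider the event that exactly one of the rounds $t,\dots,t+2\Delta-1$ is not idle, that it is among the first $\Delta$, and that it names $(j,c)$.
Its probability is $\Delta\alpha(1-1/(4\Delta))^{2\Delta-1}\ge1/(8Jn)$.
On this event, let $Z$ be the fraction of the interval that is kept; off it, let $Z=1$.
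In both cases, $b_{t+2\Delta}\le Zb_t+2\Delta L$.
If the true value has relative position $x\in[0,1]$, a uniform cut keeps a fraction with second moment
\begin{equation*}
\int_0^x(1-y)^2\,dy+\int_x^1y^2\,dy=\frac{2-x^3-(1-x)^3}3\le\frac7{12}.
\end{equation*}
Therefore $\E[Z^2\mid\calF_{t-1}]\le1-5/(96Jn)$, and
\begin{equation*}
\rms(b_{t+2\Delta})\le\Big(1-\frac1{40Jn}\Big)\rms(b_t)+2\Delta L.
\end{equation*}
Since $b_t\le2\Delta L$ for $t\le2\Delta$, induction gives $\rms(b_t)\le80\Delta JnL$.
Summing the errors of the $n$ coordinates gives the stated $\sigma$.

\emph{Quantizer relay.}
By \eqref{eq:Q}, $\rms(\bm w_k)\le\nu^k\nm{\bm w}$ and $\rms(\bm q_k)\le2\nu^k\nm{\bm w}/\alpha_k$.
Hence
\begin{gather*}
\E\,\tilde Q(\bm w)=\sum_k\E(\bm w_k-\bm w_{k+1})=\bm w,\\
\E\nm{\tilde Q(\bm w)}^2\le4\nm{\bm w}^2\sum_k\nu^{2k}/\alpha_k=\omega\nm{\bm w}^2.
\end{gather*}
Given $\calF_{t-1}$, the estimate in \eqref{eq:hop} thus has mean $\bX_t$ and variance at most $J\omega\nm{\bX_t-\bh_t}^2$.
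The tower property along the path from $j$ to $i$ proves unbiasedness.

Suppose that the rms errors at distance $\ell$ are at most $\sigma_\ell L$, where $\sigma_0=0$.
Then $\rms(\bX_{t+1}-\bX_t)\le(\sqrt P+2\sigma_\ell)L$.
Also, $\E\nm{\bm w-\tilde Q(\bm w)/\omega}^2\le(1-1/\omega)\nm{\bm w}^2$, and $j_t=j$ with probability $1/J$, so
\begin{equation*}
\rms(\bX_t-\bh_{t+1})\le\Big(1-\frac1{2J\omega}\Big)\rms(\bX_t-\bh_t).
\end{equation*}
By induction on $t$, $\rms(\bX_t-\bh_t)\le2J\omega(\sqrt P+2\sigma_\ell)L$.
We may therefore take $\sigma_{\ell+1}=\sigma_\ell+2(J\omega)^{3/2}(\sqrt P+2\sigma_\ell)$.
Each hop multiplies $\sqrt P+2\sigma_\ell$ by at most $5(J\omega)^{3/2}=320J^{3/2}\delta^{-3}$, and there are at most $\Delta$ hops.
\end{proof}

Let $\bar\ba_t^i$ solve \eqref{eq:filter} with the true sums $\bG^j$ in place of $\hat\bG^{ij}$, and let $\bar\bth_t^i=\nabla\Phi(\bar\ba_t^i)$.
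In the next two lemmas we drop the index $i$ from states, weights, and delays.

\begin{lemma}\label{lem:linear}
Let $\Phi$ be convex and satisfy \eqref{eq:P1} and \eqref{eq:lip}.
For any vectors with $\nm{\bg_t^j}_\infty\le L$ and any $\bu\in\calU$,
\begin{equation}
\sum_{t=1}^T\sum_{j=1}^J(\bg_t^j)^\top(\bar\bth_t-\bu)\le\frac A\eta+\frac{\eta TL^2S_i^2}2.
\end{equation}
This also holds for a single node, with $S_i=1$ and $\bar\ba_t=-\eta\bG_{t-1}$.
\end{lemma}
\begin{proof}
Put $\bg_t^j=\bm 0$ for $t\notin[1,T]$ and continue the recursion past $T$.
Since $m_{r-1}-m_r=\sum_{j:\tau_j=r}\mu_j$, subtracting consecutive instances of \eqref{eq:filter} gives
\begin{equation}
m_0\,\bar\ba_t=\sum_j\mu_j\Big(\bar\ba_{t-\tau_j}-\frac\eta{\mu_j}\bg^j_{t-\tau_j}\Big),
\end{equation}
where $m_0=\sum_j\mu_j$.
So $\bar\ba_t$ is a convex combination of gradient steps, each taken from the state held when that gradient was generated.
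Let $\Psi_t=\Phi(\bar\ba_t)-\bar\ba_t^\top\bu+A$.
By \eqref{eq:P1}, $\Psi_t\ge0$, and $\Psi_t=A$ for $t\le0$.
Jensen's inequality and \eqref{eq:lip} give
\begin{multline*}
m_0\Psi_t\le\sum_j\Big(\mu_j\Psi_{t-\tau_j}-\eta(\bg^j_{t-\tau_j})^\top(\bar\bth_{t-\tau_j}-\bu)\\
+\frac{\eta^2}{2\mu_j}\nm{\bg^j_{t-\tau_j}}_\infty^2\Big).
\end{multline*}
Sum over $1\le t\le T+\max_j\tau_j$.
The $\Psi$ terms on the right total at most $A\sum_j\mu_j\tau_j+m_0\sum_t\Psi_t$.
The claim follows from $\sum_j\mu_j\tau_j=1$ and $\sum_j1/\mu_j=S_i^2$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $m(z)=\sum_rm_rz^r$ and $1/m(z)=\sum_{r\ge0}k_rz^r$.
Then $|k_r|\le\Delta(1-1/J)^r$.
Consequently, $\sum_r|k_r|\le\Delta J$ and $\sum_r(r+\Delta)|k_r|\le2\Delta J^2$.
\end{lemma}
\begin{proof}
We make the Enestr\"om--Kakeya argument quantitative.
If $m_r>0$, connectivity provides a node with $\tau_j=r+1$, and its weight is the largest of the at most $J$ terms of $m_r$.
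Thus $m_{r+1}\le\chi m_r$ with $\chi=1-1/J$.
The finitely supported sequence $m_r\chi^{-r}$ is therefore non-increasing, and
\begin{equation*}
(1-z)\,m(z/\chi)=m_0(1-f(z)),
\end{equation*}
where $f$ is the generating function of a probability law on the positive integers.
The $r$th coefficient $\phi_r$ of $1/(1-f)$ is the probability that a walk with this step law visits $r$, so $\phi_r\in[0,1]$.
With $\phi_{-1}=0$, we get $k_r\chi^{-r}=(\phi_r-\phi_{r-1})/m_0$.
Finally, $1=\sum_j\mu_j\tau_j\le\Delta m_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M=\eta\Delta J^2L$.
Inverting \eqref{eq:filter},
\begin{align}
\bar\ba_t^i-\bar\ba_{t-1}^i&=-\eta\sum_{r\ge0}\sum_{l=1}^Jk^i_r\,\bg^l_{t-r-\tau_{il}},\notag\\
\bm e_t^i:=\ba_t^i-\bar\ba_t^i&=-\eta\sum_{r\ge0}\sum_{l=1}^Jk^i_r\,\bm\xi^{il}_{t-r-\tau_{il}},\label{eq:err}
\end{align}
where terms with a non-positive time index vanish.
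Lemmas~\ref{lem:relay} and~\ref{lem:stable} give
\begin{equation}\label{eq:slow}
\nm{\bar\ba_t^i-\bar\ba_{t-1}^i}_\infty\le M,\qquad\rms(\bm e_t^i)\le M\sigma.
\end{equation}
In the norm $\nm{\cdot}_\infty$, the state $\bar\ba_t^i$ is within $(\Delta-1)M$ of its moving average $\sum_rm_r^i\bar\ba^i_{t-r}$.
By \eqref{eq:filter}, that average is within $\eta JL\Delta\le M$ of $-\eta\sum_l\bG_t^l$, which does not depend on $i$.
Hence $\nm{\bar\ba_t^i-\bar\ba_t^j}_\infty\le2\Delta M\le2JM$, and \eqref{eq:lip} gives $\rms(\bar\bth_t^i-\bth_t^j)\le M(\sigma+2J)$.
Applying smoothness and convexity at $\bth_t^j$, we obtain
\begin{multline}\label{eq:mismatch}
\E\,\calL_t^j(\bar\bth_t^i)-\calL_t^j(\bu)\le\E\big[(\bg_t^j)^\top(\bar\bth_t^i-\bu)\big]\\
+\tfrac K2M^2(\sigma+2J)^2.
\end{multline}

Next we show that the error $\bm e_t^i$, although of order $\eta$, costs only order $\eta^2$ per round.
By Assumption~\ref{as:fixed}, $F=\calL_t^j\circ\nabla\Phi$ is a deterministic function.
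Its gradient is $\nabla^2\Phi\,\nabla\calL_t^j(\nabla\Phi)$, so \eqref{eq:P2} gives $\nm{\nabla F(\ba)-\nabla F(\ba')}_1\le\beta\nm{\ba-\ba'}_\infty$ with $\beta=K+HL$.
Thus
\begin{equation*}
F(\ba_t^i)-F(\bar\ba_t^i)\le\nabla F(\bar\ba_t^i)^\top\bm e_t^i+\tfrac\beta2\nm{\bm e_t^i}^2.
\end{equation*}
Consider a term of \eqref{eq:err} with $s=t-r-\tau_{il}\ge1$.
Since $\bar\ba_s^i$ is $\calF_{s-1}$-measurable, Lemma~\ref{lem:relay} gives $\E[\nabla F(\bar\ba_s^i)^\top\bm\xi_s^{il}]=0$.
Subtracting this and using \eqref{eq:slow},
\begin{equation*}
\big|\E[\nabla F(\bar\ba_t^i)^\top\bm\xi_s^{il}]\big|\le\beta M(r+\Delta)\sigma L.
\end{equation*}
Summing over $r$ and $l$ with Lemma~\ref{lem:stable},
\begin{multline}\label{eq:noise}
\E\big[\calL_t^j(\bth_t^i)-\calL_t^j(\bar\bth_t^i)\big]\le\beta M^2\big(2J\sigma+\tfrac12\sigma^2\big)\\
\le\tfrac\beta2M^2(\sigma+2J)^2.
\end{multline}
Add \eqref{eq:mismatch} and \eqref{eq:noise}, sum over $t$ and $j$, and apply Lemma~\ref{lem:linear} to each realization.
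This proves \eqref{eq:main}.
The other claims follow by substitution and Lemma~\ref{lem:potential}.
\end{proof}

The next result shows that longer messages would not help.

\begin{thm}\label{thm:lower}
Fix a connected graph, a node $i$, the cost $\mathcal C(\hat y,y)=Ly\hat y$ with $y=\pm1$, and $\lambda=0$.
Consider any algorithm whose models have finite expectation, with no limit on message size.
\begin{enumerate}
\item[(a)] If $P=1$, $2D>\Delta$, and the features may be arbitrary unit vectors, then some fixed data sequence forces
\begin{equation*}
\Reg_i\ge RLS_i\big(\sqrt T-\Delta/\sqrt T\big).
\end{equation*}
\item[(b)] For any $P$ and $D$, let the features be \eqref{eq:rf}, with frequencies drawn independently from densities.
For almost every draw, the worst-case regret over fixed data satisfies
\begin{equation*}
\liminf_{T\to\infty}\frac{\sup\Reg_i}{\sqrt T}\ge\sqrt{\frac2\pi}\,RLS_i\,\E\max_{p\le P}|Y_p|,
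\end{equation*}
where the $Y_p$ are independent standard Gaussians.
\end{enumerate}
\end{thm}
\begin{proof}
The losses are linear.
In each part we draw random data that give Node $i$ zero expected loss, and we bound the expected gain of the comparator.
Some realization of the data then forces the same regret.
Write $\tau_j=\tau_{ij}$.

(a) Define $\bm\zeta_1,\bm\zeta_2,\dots$ recursively.
By a fixed rule, pick a unit vector orthogonal to $\sum_{s<t}\bm\zeta_s$ and to the previous $\Delta-1$ terms; this is possible because $2D>\Delta$.
Multiply it by a fresh uniform sign to get $\bm\zeta_t$.
In round $t$, give Node $j$ the label $1$ and the unit feature vector
\begin{equation*}
\bm z_t^j=\tau_j^{-1/2}(\bm\zeta_t+\dots+\bm\zeta_{t+\tau_j-1}).
\end{equation*}
The model $\bth_t^i$ depends on the data only through $\bm z_s^j$ with $s\le t-\tau_j$, hence only through $\bm\zeta_1,\dots,\bm\zeta_{t-1}$.
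Given these, each $\bm z_t^j$ has mean zero, so the expected loss is zero.
By Pythagoras, $\bu=-RT^{-1/2}\sum_{t\le T}\bm\zeta_t$ has norm $R$.
Since $\E\,\bm\zeta_s^\top\bm\zeta_t=0$ for $s\ne t$, its expected gain is at least
\begin{equation*}
\frac{RL}{\sqrt T}\sum_j\tau_j^{-1/2}\sum_{r=0}^{\tau_j-1}(T-r)\ge RLS_i\frac{T-\Delta}{\sqrt T}.
\end{equation*}

(b) Almost surely, the first coordinates of the $PD$ frequencies are linearly independent over the rationals.
By Kronecker's theorem, the phase vectors $(\bm v_{p,k}^\top\bm x)_{p,k}$ are then dense modulo $2\pi$.
Taking phases near $0$ or $\pi$, we find for each $\bm s\in\{\pm1\}^P$ a datum whose gradient $\bg(\bm s)$ satisfies $\nm{\bg_p(\bm s)-Ls_pz_p(\bm 0)}\le L/T$ for all $p$.
For $\bm s$ and $-\bm s$ we use the same input with opposite labels, so $\bg(-\bm s)=-\bg(\bm s)$.

Let $\gamma_{t,p}$ be independent standard Gaussians, and give Node $j$ the pattern $s^j_{t,p}=\sign(\gamma_{t,p}+\dots+\gamma_{t+\tau_j-1,p})$.
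As in (a), $\bth_t^i$ depends only on Gaussians with time index below $t$.
Each pattern $\bm s_t^j$ is thus uniform and independent of $\bth_t^i$, and the expected loss is zero.
The best comparator gains at least $RL(\max_p|X_p|-J)$, where $X_p=\sum_{t\le T}\sum_js^j_{t,p}$.

Let $Y_p=(T+\Delta)^{-1/2}\sum_{t\le T+\Delta}\gamma_{t,p}$.
Its correlation with each window sum of Node $j$ for Kernel $p$ is $c_j=\sqrt{\tau_j/(T+\Delta)}$.
Therefore
\begin{equation*}
\frac{\E[X_p\mid\bm Y]}{\sqrt T}=\sqrt T\sum_j\erf\Bigg(\frac{c_jY_p}{\sqrt{2(1-c_j^2)}}\Bigg).
\end{equation*}
For each value of $Y_p$, this tends to $\sqrt{2/\pi}\,S_iY_p$.
The law of $\bm Y$ does not depend on $T$, so the conditional Jensen inequality and Fatou's lemma complete the proof.
\end{proof}

Part (a) and \eqref{eq:single} show that the single-kernel minimax regret over unit features with $2D>\Delta$ is $RLS_i\sqrt T+O(1)$.
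The quantity $\E\max_p|Y_p|$ is positive and asymptotic to $\sqrt{2\ln P}$.
So part (b) matches the leading term of \eqref{eq:multi} up to a universal factor, which tends to $\sqrt{\pi/2}\approx1.25$ as $P$ grows.

Our last result covers short horizons and drops Assumptions~\ref{as:smooth} and~\ref{as:fixed}.
When the data adapt to the algorithm, the minimum in \eqref{eq:regret} is taken inside the expectation.

\begin{thm}\label{thm:tree}
Let $\Phi$ be convex and satisfy \eqref{eq:P1} and \eqref{eq:lip}.
Put $N=\lceil\log_2(2\cdot3^\Delta\sqrt P)\rceil$ and $B=2N\lceil5/\delta\rceil$.
Under Assumption~\ref{as:convex} alone, there is an algorithm that sends at most one output of $Q$ per node per round and satisfies, for all $i$,
\begin{equation}\label{eq:tree}
\Reg_i\le9JL\sqrt{ABT}=O\Big(JL\sqrt{AT(\Delta+\ln P)/\delta}\Big).
\end{equation}
Its local regret obeys the same bound.
\end{thm}
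\begin{proof}
Define $\bg_t^j$ and $\bG_t^j$ as before, and fix a shortest-path tree with root $o$.
In a \emph{stage} of $\lceil5/\delta\rceil$ rounds, a node holds a target $\bX$ fixed, and repeatedly broadcasts $Q(\bX-\bh)$ and adds it to its hidden state $\bh$, which starts at zero.
By \eqref{eq:Q}, a residual $\bm r=\bX-\bh$ becomes some $\bm r'$ with $\rms(\bm r')\le\rms(\bm r)/8$, while $\bh$ moves by $\bm r-\bm r'$.
Targets are refreshed between stages.
A block of $B$ rounds consists of $N$ upward and then $N$ downward stages.
Put $\Lambda=JLB$, and consider the block that starts after round $t_0$.

In the upward stages, the target $\bX^l$ is $\bG^l_{t_0}$ plus the hidden states of the children of $l$.
Summing these definitions gives $\bX^o=\sum_l\bG^l_{t_0}-\sum_{l\ne o}\bm r^l$.
Let $\Sigma=\sum_{l\ne o}3^{\mathrm{depth}(l)}\rms(\bm r^l)$.
In one stage, a node retains at most $1/8$ of its residual and passes at most $9/8$ of it to a node of one third the weight.
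So $\Sigma$ is multiplied by at most $\frac18+\frac38=\frac12$.
The new gradients of a block increase $\Sigma$ by at most $3^\Delta\sqrt P\Lambda$.
By induction over blocks, the upward stages end with
\begin{equation*}
\rms\Big(\bX^o-\sum_l\bG^l_{t_0}\Big)\le\Sigma\le2^{-N}(1+3^\Delta\sqrt P)\Lambda\le\Lambda.
\end{equation*}

The downward stages use second hidden states $\tilde\bh^l$.
The root's target is $\bX^o$, and every other node's target is the second hidden state of its parent.
The residuals along the path from $o$ to $i$ add up to $\bX^o-\tilde\bh^i$.
With weights $3^{\Delta-\mathrm{depth}(l)}$, the weighted sum of their rms values halves in each stage, as above.
Between blocks, the root's target moves by at most $(\sqrt P+2)\Lambda\le3\sqrt P\Lambda$ in rms.
The same induction gives $\rms(\bX^o-\tilde\bh^i)\le3\Lambda$ at the end of each block.

Node $i$ uses $\nabla\Phi(-\eta\tilde\bh^i)$, with this final value of $\tilde\bh^i$, throughout the next block; in the first block it uses $\nabla\Phi(\bm 0)$.
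Its information is at most $2B$ rounds old.
Hence, with $\bth_t^\circ=\nabla\Phi(-\eta\sum_l\bG^l_{t-1})$, we have $\E\nm{\bth_t^i-\bth_t^\circ}_1\le(1+3+2)\eta\Lambda$.
Assumption~\ref{as:convex} gives, for all $i$ and $j$,
\begin{multline*}
\calL_t^j(\bth_t^i)-\calL_t^j(\bu)\le(\bg_t^j)^\top(\bth_t^\circ-\bu)\\
+L\nm{\bth_t^i-\bth_t^j}_1+L\nm{\bth_t^j-\bth_t^\circ}_1.
\end{multline*}
Sum over $t$ and $j$, and apply the single-node case of Lemma~\ref{lem:linear} to the vectors $\sum_j\bg_t^j$.
Both regrets are at most $A/\eta+\eta TJ^2L^2(\frac12+18B)$, and optimizing $\eta$ gives \eqref{eq:tree}.
\end{proof}

\section{Examples and conclusions}

The topologies simulated in \cite{OJ} have $J=20$ nodes.
For them, the worst-node coefficient $S$ is $20$ on the complete graph, about $42.8$ on the ring, and about $58.2$ on the path.
In general,
\begin{equation}\label{eq:diam}
\tfrac12J\sqrt\Delta\le S\le J\sqrt\Delta,
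\end{equation}
because $\sqrt{\tau_{ij}}+\sqrt{\tau_{i'j}}\ge\sqrt\Delta$ whenever $\dist(i,i')=\Delta$.

To compare with spectral bounds, let $\bm W$ be a symmetric doubly stochastic gossip matrix with gap $\rho\in(0,1]$.
Then $\Delta=O(\rho^{-1/2}\ln J)$, by the argument of \cite{Chung1994}.
A Chebyshev polynomial of that degree equals $1$ at $1$ and has modulus below $1/J$ on $[-1,1-\rho]$, so its value at $\bm W$ has no zero entry.

For $P=1$, let $\calU$ be any closed convex set that contains $\bm 0$ and lies in the ball of radius $R$.
The function $\Phi(\ba)=\max_{\bu\in\calU}(\ba^\top\bu-\nm{\bu}^2/2)$ satisfies \eqref{eq:P1} and \eqref{eq:lip} with $A=R^2/2$, and its gradient is the projection onto $\calU$.
Theorem~\ref{thm:tree} therefore gives $O(JRL\sqrt{T\Delta/\delta})$ for the losses, domains, and messages of \cite{Yang2026b}.
This removes the factor $\sqrt{\ln(2/\rho)}$ from \eqref{eq:sota} on every graph.
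The gain can be polynomial.
On a star, $\Delta=2$, while every gossip matrix has trace at least $J-2$ and so $\rho\le2/(J-1)$.
On the other hand, bounded-degree expanders have constant $\rho$ and $\Delta$ of order $\ln J$.
Theorem~\ref{thm:lower} and \eqref{eq:diam} thus show that the factor $\sqrt{\ln J}$ in \cite{Wan2024} and in \eqref{eq:sota} cannot be removed in general.

Theorem~\ref{thm:main} also limits the scope of the lower bound of \cite{Yang2026a}, which uses an erasing quantizer and models confined to a cube $[-b,b]^n$.
Our proof of \eqref{eq:main} uses the shape of $\calU$ only through \eqref{eq:P1}.
With $P=1$, the function $b^2\sum_c\ln\cosh(a_c/b)$ is a potential for the cube with $A=nb^2\ln2$, and its gradient stays inside the cube.
Hence, for large $T$, smooth losses fixed in advance cannot force the factor $\delta^{-1/2}$.

In conclusion, for smooth losses and fixed data, the long-run cost of distributing OMKL is set by hop distances alone, and one bit per round attains it.
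These results are theoretical, and we report no experiments.
The additive constant is polynomial in the problem size for the one-bit relay and exponential in $\Delta$ for the quantizer relay, and we do not claim that either is sharp.
Its optimal size, and the exact leading constant for $P>1$, remain open.

\begin{thebibliography}{99}

\bibitem{Shen2019}
Y.~Shen, T.~Chen, and G.~B. Giannakis, ``Random feature-based online multi-kernel learning in environments with unknown dynamics,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.

\bibitem{OMKL}
Y.~Shen, S.~Karimi-Bidhendi, and H.~Jafarkhani, ``Distributed and quantized online multi-kernel learning,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.

\bibitem{OJ}
T.~Ortega and H.~Jafarkhani, ``Gossiped and quantized online multi-kernel learning,'' \emph{IEEE Signal Process. Lett.}, 2023, arXiv:2301.09848.

\bibitem{Koloskova2019}
A.~Koloskova, S.~U. Stich, and M.~Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{Proc. ICML}, 2019.

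\bibitem{Wan2024}
Y.~Wan, T.~Wei, M.~Song, and L.~Zhang, ``Nearly optimal regret for decentralized online convex optimization,'' in \emph{Proc. COLT}, 2024.

\bibitem{Yang2026a}
S.~Yang, W.~Yang, W.~Jiang, and L.~Zhang, ``Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds,'' arXiv:2601.04907, 2026.

\bibitem{Zhou2026}
H.~Zhou, X.~Wang, C.~Yao, M.~Song, and Y.~Wan, ``Revisiting decentralized online convex optimization with compressed communication,'' arXiv:2607.01665, 2026.

\bibitem{Yang2026b}
S.~Yang, W.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang, ``Optimal regret for communication-efficient decentralized online learning,'' arXiv:2610.38334, 2026.

\bibitem{Hsieh2022}
Y.-G. Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos, ``Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism,'' arXiv:2012.11579, 2020.

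\bibitem{Hoeven2022}
D.~van~der Hoeven, H.~Hadiji, and T.~van Erven, ``Distributed online learning for joint regret with communication constraints,'' arXiv:2102.07521, 2021.

\bibitem{Stich2020}
S.~U. Stich and S.~P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.

\bibitem{DAve}
K.~Mishchenko, F.~Iutzeler, and J.~Malick, ``A distributed flexible delay-tolerant proximal gradient algorithm,'' arXiv:1806.09429, 2018.

\bibitem{WO2002}
M.~J. Weinberger and E.~Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{DIANA}
K.~Mishchenko, E.~Gorbunov, M.~Tak\'a\v{c}, and P.~Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.

\bibitem{RheeGlynn}
C.-H. Rhee and P.~W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol.~63, 2015.

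\bibitem{MLMC}
Z.~Zukerman, B.~Hamoud, and K.~Y. Levy, ``Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning,'' arXiv:2507.05508, 2025.

\bibitem{Pinelis}
I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, 1994.

\bibitem{Abernethy2008}
J.~Abernethy, P.~L. Bartlett, A.~Rakhlin, and A.~Tewari, ``Optimal strategies and minimax lower bounds for online convex games,'' in \emph{Proc. COLT}, 2008.

\bibitem{Huang2022}
X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' arXiv:2206.03665, 2022.

\bibitem{Scaman2017}
K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.

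\bibitem{Patel2023}
K.~K. Patel, L.~Wang, A.~Saha, and N.~Srebro, ``Federated online and bandit convex optimization,'' in \emph{Proc. ICML}, 2023.

\bibitem{Chung1994}
F.~R.~K. Chung, V.~Faber, and T.~A. Manteuffel, ``An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian,'' \emph{SIAM J. Discrete Math.}, vol.~7, 1994.

\end{thebibliography}

\end{document}
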